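\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\newcommand{\hg}{\widehat g}
\newcommand{\hx}{\widehat x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Byzantine-Resilient Optimization on Heterogeneous Data\\ without the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider master-worker stochastic optimization on heterogeneous data when an adversary controls an $\eps$ fraction of the replies in every round. For $L$-smooth, $\mu$-strongly convex objectives with gradient dissimilarity $\kappa^2$, the heterogeneity error of Data and Diggavi (2020) has since been reduced to an excess loss of order $\eps\kappa^2/\mu$. This is optimal in the worst case, but it depends on the coordinates in which the model is written.

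We give a polynomial-time algorithm that attains this bound in the \emph{best} linear coordinate system, without being told which one that is. The error is affine invariant and can be smaller than the previous bound by a factor of order $L/\mu$. The algorithm tolerates a mobile adversary at every $\eps<\frac12$, allows non-convex local losses, and needs no curvature or heterogeneity parameters. It uses $\widetilde O(d^2)$ rounds in dimension $d$. The guarantee extends to all convex objectives, with a corresponding lower bound for each of them, and to non-convex objectives through proximal steps. We also show that gradient descent with a fixed aggregation rule cannot achieve it.
\end{abstract}

\section{Introduction}\label{sec:intro}
A master wants to minimize the average $F$ of $R$ local losses. It learns about them by broadcasting a point and collecting mini-batch gradients, and in each round an adversary replaces an $\eps$ fraction of these. When the datasets differ, a false gradient may look like an unusual honest one, so some error is unavoidable.

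Data and Diggavi \cite[Theorem 1]{DD20} bounded this error for $\eps<\frac14$, assuming regularity only of $F$. Let $\kappa^2$ bound the gradient dissimilarity, let $\sigma^2$ bound the variance, and let $b$ be the batch size. For $L$-smooth and $\mu$-strongly convex $F$, their iterates reach
\begin{equation}\label{eq:dd}
\E\|x-x^*\|^2=O\Big(\frac{L^2}{\mu^4}\Big(\kappa^2+\frac{\sigma^2}{b}\Big(1+\frac dR\Big)\Big)\Big).
\end{equation}
They prove a similar bound on $\|\nabla F\|^2$ for non-convex $F$. With later aggregation rules and analyses \cite{KHJ22,AFG23,AGG23}, robust gradient descent reaches
\begin{equation}\label{eq:sota}
F(x)-F(x^*)=O\Big(\frac{\eps}{\mu}\Big(\kappa^2+\frac{\sigma^2}{b}\Big)\Big)
\end{equation}
for $\eps$ bounded away from $\frac12$. The term $\eps\kappa^2/\mu$ has a matching worst-case lower bound.

The bound \eqref{eq:sota} charges all disagreement between workers at the price of the flattest direction of $F$. Suppose honest workers disagree only along directions of high curvature, where disagreement costs little. A Euclidean aggregator then accepts false deviations of the same length in every direction, and the adversary places them where they cost the most. A linear change of variables would prevent this. The difficulty is that the master does not know the right one, and everything it learns about $F$ passes through the adversary.

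\subsection{Our contributions}
For a matrix $M\succ0$, let $\kappa_M$ and $\sigma_M$ be the dissimilarity and the noise measured in the norm $\|\cdot\|_{M^{-1}}$.
\begin{itemize}
\item For $\eps$ bounded away from $\frac12$, one polynomial-time algorithm achieves
\begin{equation}\label{eq:ours}
F(\hx)-F(x^*)=O\Big(\eps\inf_{0\prec M\preceq\nabla^2F}\Big(\kappa_M^2+\frac{\sigma_M^2}{b}\Big)\Big),
\end{equation}
up to any prescribed additive accuracy (Theorem~\ref{thm:main}). The choice $M=\mu I$ gives \eqref{eq:sota}, and the best choice can be smaller by the factor $L/\mu$. The theorem also has a non-convex part, in which disagreement along directions of positive curvature is discounted in the same way.
\item The dissimilarity may grow with the excess loss. For least squares with comparable local designs, we therefore tolerate a constant fraction of corrupt workers and obtain a $(1+O(\eps))$-approximation of the optimal loss, whatever the conditioning. Guarantees based on Euclidean dissimilarity can require $\eps=O(\mu/L)$ on such problems.
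\item Neither Lipschitz gradients nor strong convexity is essential. Theorem~\ref{thm:convex} covers every convex $F$. For each such $F$ and each $M$, its dependence on $\kappa_M$ is optimal up to a constant rescaling of $\kappa_M$ (Theorem~\ref{thm:lower}).
\end{itemize}
The improvement is in the error and in the assumptions. The number of rounds is $\widetilde O(d^2)$, whereas the earlier bounds are polynomial in $L/\mu$ and free of $d$. Our constants are large and have not been optimized.

\subsection{Related work}
Karimireddy, He and Jaggi \cite{KHJ22} and Allouah et al.\ \cite{AFG23} obtained the optimal Euclidean error under mean-square dissimilarity. For a fixed set of corrupt workers they also remove the noise term by momentum. The closest result to ours is that of Allouah et al.\ \cite{AGG23}. They allow dissimilarity $\kappa^2+B^2\|\nabla F\|^2$, give matching bounds of order $\eps\kappa^2/\mu$, and show that $\eps<1/(2+B^2)$ is necessary for that class. Recent work sharpens the rates and the lower bounds \cite{SPY25,GDH26,RWL26}, with the same Euclidean error. Other norms have been treated when the norm is given in advance \cite{SCV18,MDR26}. We know of no earlier algorithm in this model that competes with the best norm.

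Two refinements of \eqref{eq:sota} are not implied by \eqref{eq:ours}. First, if every individual worker has dissimilarity at most $\kappa^2$, then $\eps\kappa^2$ can be lowered to $\eps^2\kappa^2$ for small $\eps$; see \cite{PLL24}. Second, spectral filters \cite{SCV18,ZWP23} replace the trace of the Euclidean covariance by its top eigenvalue. Theorem~\ref{thm:lower} shows that the second refinement is impossible in polynomially many rounds when the norm is unknown.

Errors free of the condition number are known in centralized robust statistics. Hsu and Sabato \cite{HS16} handle an unknown covariance norm in heavy-tailed regression, and Bakshi and Prasad \cite{BP21} treat corrupted regression under certifiable moment bounds. The tournaments of Lugosi and Mendelson \cite{LM20} need no parameter norm, but do not come with an efficient algorithm. These methods hold the samples and use the structure of the loss.

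Several of our tools are borrowed. Averaging small groups and selecting a point near a majority is the median-of-means method \cite{NY83,HS16}; random groups appear as bucketing in \cite{KHJ22}. We use Vaidya's cutting-plane method \cite{Vai96} and the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR10}. Our matrix updates resemble Shor's space dilation \cite{Sho85} and Tyler's estimator \cite{Tyl87}, and our potential is a log-determinant divergence \cite{CM12}. Drawing a random perturbation from an inflated confidence ellipsoid is the idea of linear Thompson sampling \cite{AG13}. What we add is the repeated use of such perturbations to expose an adversary, together with metric updates that make progress even when most of their directions are adversarial.

\subsection{Paper organization}
Section~\ref{sec:setup} gives the model and Section~\ref{sec:results} the results. Sections~\ref{sec:rge} and~\ref{sec:metric} develop the two components of the algorithm. Section~\ref{sec:future} lists open questions, and the appendices hold the remaining proofs.

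\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_A=\sqrt{v^TAv}$ for $A\succeq0$. A function $F$ is \emph{$M$-strongly convex} if $F-\frac12\|\cdot\|_M^2$ is convex; this is the meaning of $M\preceq\nabla^2F$ in \eqref{eq:ours}. The symbol $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

\section{Problem Setup}\label{sec:setup}
Worker $r\in[R]$ has a differentiable loss $F_r$. We minimize $F=\frac1R\sum_rF_r$ over a compact convex set $\calC\subset\R^d$ onto which the master can project. Fix a minimizer $x^*$ and write
\[
h(x)=F(x)-F(x^*).
\]
In a \emph{round}, the master broadcasts a point $x\in\calC$, and each worker draws a mini-batch gradient $g_r(x)$ with mean $\nabla F_r(x)$. The draws are fresh and independent across workers.

The master knows three crude bounds, which enter only through logarithms. The diameter of $\calC$ is at most $D$, the set $\calC$ contains a ball of radius $\varrho$, and $\|g_r(x)\|\le G$ on $\calC$. In the strongly convex setting of \cite{DD20}, with at most $n_{\max}$ samples per worker, $G=LD+\kappa+\sigma\sqrt{n_{\max}}$ works. For an unconstrained problem, let $\calC$ be any ball containing $x^*$.

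The next two assumptions refer to a matrix $M\succ0$. Neither $M$ nor the constants in them are known to the master.
\begin{assumption}[Local variances]\label{as:var}
For all $r$ and all $x\in\calC$, $\E\|g_r(x)-\nabla F_r(x)\|_{M^{-1}}^2\le\sigma_M^2/b$.
\end{assumption}
\begin{assumption}[Gradient dissimilarity]\label{as:dis}
For all $x\in\calC$, $\frac1R\sum_r\|\nabla F_r(x)-\nabla F(x)\|_{M^{-1}}^2\le\kappa_M^2+B_M^2h(x)$.
\end{assumption}
The assumptions of \cite{DD20} imply these with $M=\mu I$, $\sigma_M^2=\sigma^2/\mu$, $\kappa_M^2=\kappa^2/\mu$ and $B_M=0$. We use them only through the bound
\begin{equation}\label{eq:V}
V_M(x):=\frac1R\sum_r\E\|g_r(x)-\nabla F(x)\|_{M^{-1}}^2\ \le\ \kappa_M^2+\frac{\sigma_M^2}{b}+B_M^2h(x).
\end{equation}

\subsection{Adversary model}
Let $\frac1R\le\eps<\frac12$, and put
\[
\gamma=1-2\eps,\qquad \nu=\eps/\gamma^3 .
\]
In each round the adversary sees the data, the history, the broadcast point and all $R$ mini-batch gradients. It then overwrites at most $\eps R$ replies of its choice. It cannot alter the datasets or predict future coin tosses. This adversary is stronger than the mobile adversary of \cite{DD20}, which picks its workers before seeing the gradients.

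Some papers fix the corrupt set and minimize the average of the honest losses. That is the special case in which each corrupt worker is assigned this average as its loss.

\section{Our Results}\label{sec:results}
Algorithm~\ref{alg:main} keeps a center $x_0$, an error level $E$, and a matrix $\Sigma\succ0$ in whose norm it compares gradients. It takes an accuracy $\alpha\in(0,GD]$ and a failure probability $p\in(0,1)$. Its parameters are
\begin{gather*}
\Lambda=\log\frac{2dGD^2}{\gamma\varrho\alpha p},\qquad
n=\Big\lceil\frac{C_1\Lambda}{\gamma^2}\Big\rceil,\qquad
m=\lceil C_1\Lambda\rceil,\qquad
U=\Big\lceil\frac{2^{11}d\Lambda}{\gamma}\Big\rceil+1,\\
\delta=\frac E{60},\qquad
J=\Big\lceil\log_2\frac{8GD}{\delta\sqrt\gamma}\Big\rceil,
\end{gather*}
where $C_1$ is a sufficiently large absolute constant.

The subroutine $\textsc{Solve}(\xi)$, defined in Section~\ref{sec:metric}, tries to minimize the \emph{tilted} function $F-\ip{\xi}{\cdot}$. It returns a point, and a matrix recording the directions in which the replies disagreed. It may instead change $\Sigma$ and \emph{interrupt} the current pass. The next pass then starts from the beginning with the new $\Sigma$.

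\begin{algorithm}[ht]
\caption{Byzantine-resilient optimization in an unknown metric}\label{alg:main}
\begin{algorithmic}[1]
\STATE Choose any $x_0\in\calC$ and set $E=GD$.
\WHILE{$E>\alpha$}
\STATE Begin an \emph{epoch}: set $\Sigma=D^2I$, and run \textsc{Pass} until it completes, at most $U$ times.
\STATE If all $U$ passes were interrupted, stop and output $\hx=x_0$.
\STATE Replace $x_0$ by the point returned by the completed pass, and halve $E$.
\ENDWHILE
\STATE Output $\hx=x_0$.
\end{algorithmic}
\smallskip
\textsc{Pass}:
\begin{algorithmic}[1]
\STATE $(x^+,Q^0)=\textsc{Solve}(0)$.
\FOR{$j=0,\dots,J-1$}
\STATE Diagonalize $\Sigma^{1/2}Q^j\Sigma^{1/2}$ to write $Q^j=\sum_{i=1}^dq_iq_i^T$ with $q_i^T\Sigma q_l=0$ for $i\ne l$.
\STATE Draw $m$ tilts $\xi=16\sum_i\pm q_i$, with all signs independent and uniform.
\STATE Call \textsc{Solve} on each tilt. Let $Q^{j+1}$ be the average of the $m$ returned matrices.
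\ENDFOR
\STATE Return $x^+$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}
For non-convex objectives we measure stationarity by the \emph{proximal gap}
\[
\calG_\ell(x)=F(x)-\min_{y\in\calC}\{F(y)+\ell\|y-x\|^2\}.
\]
If $F$ is $L$-smooth and $y=x-\frac1{3L}\nabla F(x)$ lies in $\calC$, this choice of $y$ shows that $\|\nabla F(x)\|^2\le6L\,\calG_L(x)$.

\begin{theorem}[Strongly convex and non-convex objectives]\label{thm:main}
Algorithm~\ref{alg:main} uses $O(d^2\Lambda^7/\gamma^3)$ rounds and polynomially many arithmetic operations, eigendecompositions and projections. There is an absolute constant $C$ with the following property. Let $M\succ0$ be any matrix for which Assumptions~\ref{as:var} and~\ref{as:dis} hold, and put
\[
\Gamma_M=\frac{C\eps}{(1-2\eps)^3}\Big(\kappa_M^2+\frac{\sigma_M^2}{b}\Big).
\]
\begin{itemize}
\item {\bf Strongly convex.} If $F$ is $M$-strongly convex and $C\nu B_M^2\le1$, then with probability at least $1-p$,
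\[
\tfrac12\|\hx-x^*\|_M^2\ \le\ F(\hx)-F(x^*)\ \le\ \max\{\alpha,\Gamma_M\}.
\]
\item {\bf Non-convex.} Suppose $B_M=0$ and $F+\ell\|\cdot\|^2$ is $M$-strongly convex for a known $\ell>0$. Starting from $x^0\in\calC$, let $x^{t+1}$ be the output of Algorithm~\ref{alg:main} on $F+\ell\|\cdot-x^t\|^2$, run with $G+2\ell D$ and $p/T$ in place of $G$ and $p$. Then with probability at least $1-p$,
\[
\frac1T\sum_{t=0}^{T-1}\calG_\ell(x^t)\ \le\ \frac{F(x^0)-F(x^*)}{T}+\max\{\alpha,\Gamma_M\}.
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:conv}. The algorithm does not depend on $M$, so the theorem may be applied with the best $M$.

\subsection{Remarks about Theorem~\ref{thm:main}}
\paragraph{The approximation error.}
Let $\eps\le\frac14$ and let $\alpha$ be small. With $M=\mu I$ we get $\|\hx-x^*\|^2=O(\eps(\kappa^2+\sigma^2/b)/\mu^2)$. Compared with \eqref{eq:dd}, the factor $(L/\mu)^2$ and the term $d/R$ disappear, and a factor $\eps$ is gained.

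The gain over \eqref{eq:sota} comes from other choices of $M$. Take $F_r(x)=\frac12\|x-\theta_r\|_H^2$, and let $\bar\theta$ be the mean of the $\theta_r$. In mean square,
\[
\frac{\kappa^2}{\mu}=\frac1{\mu R}\sum_r\|H(\theta_r-\bar\theta)\|^2,
\qquad
\kappa_H^2=\frac1R\sum_r\|\theta_r-\bar\theta\|_H^2 .
\]
The ratio is $L/\mu$ when the $\theta_r$ differ along top eigenvectors of $H$.

For an $L$-smooth non-convex $F$ we may take $\ell=L$ and $M=LI$. When the constraint is inactive, the average of $\|\nabla F(x^t)\|^2$ is then $O(Lh(x^0)/T+\eps(\kappa^2+\sigma^2/b))$, which is the best known order of error. If the negative curvature of $F$ is much smaller than $L$, we may take $\ell\ll L$ and an $M$ that is large wherever $F$ curves upward.

\paragraph{Corruption threshold.}
When $B_M=0$, as in \cite{DD20}, every $\eps<\frac12$ is allowed. To see the role of $B_M$, consider least squares with full batches. Let the local Hessians $H_r$ have average $H\succ0$ and satisfy $H_r\preceq qH$. Since $F_r\ge0$, evaluating $F_r$ at $x-\frac1qH^{-1}\nabla F_r(x)$ gives $\|\nabla F_r(x)\|_{H^{-1}}^2\le2qF_r(x)$. Hence Assumption~\ref{as:dis} holds with $\kappa_H^2=2qF(x^*)$ and $B_H^2=2q$. For an absolute constant $c>0$ and all $\eps\le c/q$, we obtain
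\[
F(\hx)\le(1+O(q\eps))F(x^*)+\alpha .
\]
The Euclidean growth constant of \cite{AGG23} can be large here. For $H=\mathrm{diag}(L,\mu)$ and $H_r=H\pm\frac12\sqrt{L\mu}\,(e_1e_2^T+e_2e_1^T)$ we have $q=\frac32$, while that constant satisfies $B^2\ge L/(4\mu)$ on $\R^2$.

\paragraph{Convergence rates.}
The conditioning, the accuracy and the failure probability affect the number of rounds only polylogarithmically. Any bound of this kind must grow polynomially with $d$, even without an adversary \cite{NY83}. If $L/\mu$ is small and $d$ is large, robust gradient descent reaches the weaker error \eqref{eq:sota} sooner, and it can be run first.

\subsection{Convergence results for general convex objectives}
Let $C_0=2^{22}$. For $M\succ0$ define
\begin{equation}\label{eq:Omega}
\Delta(x)=\sqrt{\nu V_M(x)},\qquad
\Omega_M=\sup_{x,y\in\calC}\big\{C_0\Delta(x)\|y-x^*\|_M-h(x)-h(y)\big\}\ \ge0 .
\end{equation}
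The number $\inf_M\Omega_M$ is unchanged by invertible affine changes of variables.

\begin{theorem}[Convex objectives]\label{thm:convex}
If $F$ is convex, then with probability at least $1-p$ the output of Algorithm~\ref{alg:main} satisfies
\[
F(\hx)-F(x^*)\le\max\Big\{\alpha,\ \inf_{M\succ0}\Omega_M\Big\}.
\]
\end{theorem}
This is also proved in Appendix~\ref{app:conv}, and Theorem~\ref{thm:main} is deduced from it.

\subsection{Lower bounds}
All three statements below use exact gradients and a fixed corrupt set of size $\eps R$.
\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item {\bf Every objective and every metric.} Fix a convex $F$, a matrix $M\succ0$ and $\kappa>0$. Let
\[
\omega(t)=\max_{y\in\calC}\{t\|y-x^*\|_M-h(y)\}.
\]
There are two instances, with objectives of the form $F\pm\ip{a}{\cdot}$ and with $\kappa_M\le\kappa$, $B_M=0$, such that every algorithm has excess loss at least $\frac12\omega(\sqrt\eps\,\kappa)$ on one of them with probability at least $\frac12$. Both instances have $\Omega_M\le2\omega((C_0+1)\sqrt\nu\,\kappa)$.

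\item {\bf Fixed aggregation rules.} Let $d=1/\eps\ge3$ and $\mu\in(0,1]$. Let $\mathrm{Agg}:(\R^d)^R\to\R^d$ commute with translations. There is a quadratic instance with Hessian $M$, where $\mu I\preceq M\preceq I$, $\kappa_M\le1$ and $B_M=0$, on which the aggregated gradient has a unique zero. The excess loss at that point is at least $\eps^2/(8\mu)$.

\item {\bf Top eigenvalue in place of trace.} Let $\eps=\frac14$ and $d=R$, and suppose $\rho:=\sqrt{d/(100\log(4T+4))}\ge1$. Let $\calC$ be the ball of radius $\rho$ about the origin. For every $T$-round algorithm there are $M\succ0$ and an $M$-strongly convex instance with
\[
\frac1R\sum_r(\nabla F_r(x)-\nabla F(x))(\nabla F_r(x)-\nabla F(x))^T\preceq M\quad\text{for all }x,
\]
on which the excess loss is at least $\rho/12$ with probability at least $\frac12$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. On the instance of part 2, Theorem~\ref{thm:main} gives excess loss $O(\eps)$ for every $\mu$. Gradient descent with a translation-equivariant rule, such as a median, a trimmed mean or the filter used in \cite{DD20}, is therefore worse by an unbounded factor.

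\section{Robust Gradient Estimation}\label{sec:rge}
\paragraph{Why a single estimate is not enough.}
Part 2 of Theorem~\ref{thm:lower} shows that the replies at one point do not determine an estimate that is accurate in every norm. Our estimator therefore also reports where it may be wrong. If most replies agree in the norm $\|\cdot\|_\Sigma$, it returns an estimate together with a matrix $Q$ of doubtful directions. Otherwise it returns a matrix $W$ of directions in which $\Sigma$ seems too large.

\begin{algorithm}[ht]
\caption{$\textsc{RGE}(x)$, for the current $\Sigma$ and $\delta$}\label{alg:rge}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,n$}
\STATE Run a round at $x$. Replace missing replies, and replies of norm above $G$, by $0$.
\STATE Then draw a uniform set of $k=\max\{1,\lfloor1/(4\eps)\rfloor\}$ workers. Let $c_i$ be their average reply.
\ENDFOR
\STATE Put $c_{ij}=c_i-c_j$, and write $i\sim j$ if $\|c_{ij}\|_\Sigma^2\le\gamma\delta^2/16$.
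\IF{some $i$ has $i\sim j$ for at least $n/2$ indices $j$}
\STATE Report \emph{agreement}, with $\hg=c_i$ and $Q=\frac{16}{\gamma n}\sum_{j:\,i\sim j}c_{ij}c_{ij}^T$.
\ELSE
\STATE Report \emph{disagreement}, with $W=\frac1{n^2}\sum_{(i,j):\,i\not\sim j}\Sigma c_{ij}c_{ij}^T\Sigma\,/\,\|c_{ij}\|_\Sigma^2$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Directly from the definitions, the outputs always satisfy $Q,W\succeq0$ and
\begin{equation}\label{eq:always}
\|\hg\|\le G,\qquad \tr Q\le\frac{64G^2}{\gamma},\qquad \tr(\Sigma Q)\le\delta^2,\qquad \tr(\Sigma^{-1}W)\le1 .
\end{equation}
The third bound implies $\|v\|_Q\le\delta\|v\|_{\Sigma^{-1}}$ for all $v$.

\begin{theorem}[Robust gradient estimation]\label{thm:rge}
Fix $M\succ0$ and let $\Delta$ be as in \eqref{eq:Omega}. Conditionally on the history, a call to $\textsc{RGE}(x)$ has the following properties with probability at least $1-e^{-\gamma^2n/128}$.
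\begin{enumerate}
\item {\bf Agreement.} If it returns $(\hg,Q)$, then for all $v\in\R^d$,
\begin{equation}\label{eq:cert}
|\ip{\hg-\nabla F(x)}{v}|\le\|v\|_Q+8\Delta(x)\|v\|_M .
\end{equation}
\item {\bf Disagreement.} If it returns $W$, then $\tr((A+\Sigma)^{-1}W)\ge\gamma/64$ for every $A\succ0$ such that $2^{12}\gamma\Delta(x)^2A\preceq\delta^2M^{-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Delta=\Delta(x)$. Call an index $i$ \emph{good} if $\|c_i-\nabla F(x)\|_{M^{-1}}\le8\gamma\Delta$.

Consider one round, conditionally on the earlier ones. We have $k\ge1/(8\eps)$ and $k\eps\le\max\{\eps,\frac14\}\le\frac12-\frac\gamma4$. The set of $k$ workers is drawn after the adversary acts. So it contains an overwritten reply with probability at most $\frac12-\frac\gamma4$.

Let $\bar c$ be the average of the original gradients $g_r(x)$ over this set. The vectors $m_r=\nabla F_r(x)-\nabla F(x)$ sum to zero, so $\sum_{r\ne r'}m_r^TM^{-1}m_{r'}\le0$. By independence across workers,
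\[
\E\|\bar c-\nabla F(x)\|_{M^{-1}}^2
=\frac{V_M(x)}k+\frac{k-1}{kR(R-1)}\sum_{r\ne r'}m_r^TM^{-1}m_{r'}
\le8\eps V_M(x)=8\gamma^3\Delta^2 .
\]
By Markov's inequality, $\|\bar c-\nabla F(x)\|_{M^{-1}}>8\gamma\Delta$ has probability at most $\gamma/8$. Each index is thus good with conditional probability at least $\frac12+\frac\gamma8$. By the Azuma--Hoeffding inequality, at least $(\frac12+\frac\gamma{16})n$ indices are good, except with probability $e^{-\gamma^2n/128}$. Assume that this holds.

In the case of agreement, let $S$ be the set of good $j$ with $i\sim j$. Then $|S|\ge\gamma n/16$, and for each $j\in S$,
\[
|\ip{c_i-\nabla F(x)}{v}|\le|\ip{c_{ij}}{v}|+8\Delta\|v\|_M .
\]
The average of $\ip{c_{ij}}{v}^2$ over $j\in S$ is at most $\|v\|_Q^2$. Choosing the best $j\in S$ gives \eqref{eq:cert}.

In the case of disagreement, each good $i$ has $i\not\sim j$ for at least $\gamma n/16$ good $j$. This gives at least $\gamma n^2/32$ ordered pairs. For such a pair, $c=c_{ij}$ is nonzero and $\|c\|_{M^{-1}}\le16\gamma\Delta$. The condition on $A$ then yields $\|c\|_A^2\le\gamma\delta^2/16<\|c\|_\Sigma^2$. By Cauchy--Schwarz,
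\[
\frac{c^T\Sigma(A+\Sigma)^{-1}\Sigma c}{c^T\Sigma c}\ge\frac{c^T\Sigma c}{c^T(A+\Sigma)c}\ge\frac12 .
\]
All other pairs contribute non-negative amounts to $\tr((A+\Sigma)^{-1}W)$, so this trace is at least $\gamma/64$.
\end{proof}

\section{Adapting the Metric}\label{sec:metric}
The last term of \eqref{eq:cert} is the error we aim for. The term $\|v\|_Q$ is chosen by the adversary, and it is known to be small only for $v$ in the ellipsoid $\|v\|_{\Sigma^{-1}}\le1$. Algorithm~\ref{alg:cut} therefore queries only inside this ellipsoid around $x_0$. It enlarges the ellipsoid when $F$ is found to be flat out to its boundary, and shrinks it when the workers disagree. We call a query $\textsc{RGE}(z)$ \emph{flat} if it reports agreement and $\ip{\hg}{z-x_0}\le E$.

\begin{algorithm}[ht]
\caption{$\textsc{Cut}(y)$, for $y\in\calC$}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Let $y'$ be the point of the segment $[x_0,y]$ closest to $y$ with $\|y'-x_0\|_{\Sigma^{-1}}\le1$. Call $\textsc{RGE}(y')$.
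\IF{this query is flat}
\STATE If $y'=y$, return $(y,\hg,Q)$.
\STATE Otherwise \emph{expand}: set $\Sigma\leftarrow\Sigma+(y'-x_0)(y'-x_0)^T$ and interrupt the pass.
\ELSE
\STATE Bisect $[x_0,y']$ for $\lceil\log_2(GD/E)\rceil$ steps. In each step query the midpoint, which replaces the inner endpoint if the query is flat, and the outer endpoint otherwise.
\STATE Let $z$ be the final outer endpoint. If its query reported agreement, return $(z,\hg,Q)$.
\STATE Otherwise \emph{shrink}: set $\Sigma\leftarrow\Sigma-\frac12W$, with $W$ from that query, and interrupt the pass.
\ENDIF
\end{algorithmic}
\end{algorithm}

Since $W\preceq\Sigma$ by \eqref{eq:always}, the matrix $\Sigma$ stays positive definite. We feed the outputs of \textsc{Cut} to a cutting-plane method, in the following standard form \cite{NOR10}.

\begin{lemma}\label{lem:cp}
Suppose an oracle answers each $y_t\in\calC$ with an arbitrary vector $a_t$ of norm at most $G'$, and let $0<\delta\le G'D$. With $O\big(d\log\frac{2dG'D^2}{\varrho\delta}\big)$ calls and polynomial computation, one can find weights $\lambda_t\ge0$ summing to $1$ such that
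\[
\sum_t\lambda_t\ip{a_t}{y_t-y}\le\delta\qquad\text{for all }y\in\calC .
\]
\end{lemma}

\paragraph{Definition of $\textsc{Solve}(\xi)$.}
Apply Lemma~\ref{lem:cp} with the oracle that computes $(z_t,\hg_t,Q_t)=\textsc{Cut}(y_t)$ and answers $a_t=\hg_t-\xi$. Return
\[
\bar z=\sum_t\lambda_tz_t,\qquad \bar Q=\sum_t\lambda_tQ_t .
\]
Within a pass $\Sigma$ is constant, so each $Q^j$ is an average of matrices obeying \eqref{eq:always}. Every tilt therefore satisfies
\begin{equation}\label{eq:tilt}
\|\xi\|_\Sigma=16\sqrt{\tr(\Sigma Q^j)}\le16\delta\le E,
\qquad
\|\xi\|\le16\sqrt{d\tr Q^j}\le128G\sqrt{d/\gamma}.
\end{equation}
Accordingly we use $G'=129G\sqrt{d/\gamma}$.

\paragraph{Why the tilts are needed.}
Let $u=x^*-x_0$. This vector may point far outside the ellipsoid, along a narrow valley of $F$ that random queries never meet. The adversary can then stall $\textsc{Solve}(0)$, but only by making $\|u\|_{Q^0}$ large. In that case a tilt drawn from $Q^0$ pushes along the valley with constant probability. To stall the tilted problems as well, the adversary must make $\|u\|_{Q^1}$ about twice as large, and so on. This cannot last for $J$ steps, so the pass is interrupted and $\Sigma$ improves. The algorithm never has to identify $M$.

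To make this precise, fix $M\succ0$. Call an execution \emph{regular} if both of the following hold:
\begin{itemize}
\item every call to \textsc{RGE} has the properties in Theorem~\ref{thm:rge};
\item in every batch of $m$ tilts drawn from a matrix $Q^j$, at least $m/16$ satisfy $\ip{\xi}{u}\ge8\|u\|_{Q^j}$.
\end{itemize}

\begin{lemma}\label{lem:pass}
Let $F$ be convex. In a regular execution, every completed pass returns a point with $h(x^+)\le(E+\Omega_M)/4$.
\end{lemma}
\begin{lemma}\label{lem:few}
Let $F$ be convex. In a regular execution, an epoch with $h(x_0)\le E$ and $\Omega_M\le E$ has fewer than $U$ interruptions.
\end{lemma}
Lemma~\ref{lem:pass} holds at every level $E$, which is why the algorithm need not know its final error. The three lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Future Work}\label{sec:future}
We do not know whether $\widetilde O(d)$ rounds suffice, or whether the factor $(1-2\eps)^{-3}$ can be reduced to the $(1-2\eps)^{-1}$ available in a known norm. It is also open whether a bound on each worker's dissimilarity yields $\eps^2\kappa_M^2$ for unknown $M$, and whether one can compete with all norms rather than only ellipsoidal ones.

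\begin{thebibliography}{ZCDL16}
\small
\bibitem[AFG+23]{AFG23} Y.~Allouah, S.~Farhadkhani, R.~Guerraoui, N.~Gupta, R.~Pinot, and J.~Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In \emph{AISTATS}, 2023.
\bibitem[AG13]{AG13} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. In \emph{ICML}, 2013.
\bibitem[AGG+23]{AGG23} Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. In \emph{NeurIPS}, 2023.
\bibitem[BP21]{BP21} A.~Bakshi and A.~Prasad. Robust linear regression: Optimal rates in polynomial time. In \emph{STOC}, 2021.
\bibitem[CM12]{CM12} Z.~Chebbi and M.~Moakher. Means of Hermitian positive-definite matrices based on the log-determinant $\alpha$-divergence function. \emph{Linear Algebra Appl.}, 436, 2012.
\bibitem[DD20]{DD20} D.~Data and S.~Diggavi. Byzantine-resilient SGD in high dimensions on heterogeneous data. arXiv:2005.07866, 2020.
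\bibitem[GDH26]{GDH26} R.~Gaucher, A.~Dieuleveut, and H.~Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
\bibitem[HS16]{HS16} D.~Hsu and S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 17, 2016.
\bibitem[KHJ22]{KHJ22} S.~P. Karimireddy, L.~He, and M.~Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. In \emph{ICLR}, 2022.
\bibitem[LM20]{LM20} G.~Lugosi and S.~Mendelson. Risk minimization by median-of-means tournaments. \emph{J. Eur. Math. Soc.}, 22, 2020.
\bibitem[MDR26]{MDR26} G.~Malinovsky, Y.~Demidovich, and P.~Richt\'arik. Byzantine-robust Muon: Resilient momentum orthogonalization for distributed learning. arXiv:2611.13137, 2026.
\bibitem[NOR10]{NOR10} A.~Nemirovski, S.~Onn, and U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
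\bibitem[NY83]{NY83} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[PLL24]{PLL24} J.~Peng, W.~Li, and Q.~Ling. Mean aggregator is more robust than robust aggregators under label poisoning attacks. In \emph{IJCAI}, 2024.
\bibitem[RWL26]{RWL26} B.~Ruan, X.~Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
\bibitem[SCV18]{SCV18} J.~Steinhardt, M.~Charikar, and G.~Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In \emph{ITCS}, 2018.
\bibitem[Sho85]{Sho85} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem[SPY+25]{SPY25} Q.~Shi, J.~Peng, K.~Yuan, X.~Wang, and Q.~Ling. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. arXiv:2503.16337, 2025.
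\bibitem[Tyl87]{Tyl87} D.~E. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 1987.
\bibitem[Vai96]{Vai96} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73, 1996.
\bibitem[VG13]{VG13} N.~H. Vaidya and V.~K. Garg. Byzantine vector consensus in complete graphs. In \emph{PODC}, 2013.
\bibitem[ZCDL16]{ZCDL16} Y.~Zhu, S.~Chatterjee, J.~Duchi, and J.~Lafferty. Local minimax complexity of stochastic convex optimization. In \emph{NeurIPS}, 2016.
\bibitem[ZWP+23]{ZWP23} B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song, and M.~I. Jordan. Byzantine-robust federated learning with optimal statistical rates. In \emph{AISTATS}, 2023.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{lem:cp}, \ref{lem:pass} and~\ref{lem:few}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:cp}}
\begin{fact}[Vaidya \cite{Vai96}]\label{fact:v}
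Given a cube of side $2D$ in $\R^d$ and $0<\rho<D$, a deterministic polynomial-time method does the following. For $O(d\log(2dD/\rho))$ steps it names a point $y_t$ and receives a nonzero vector $a_t$. Whatever vectors it receives, the set of points $y$ in the cube with $\ip{a_t}{y-y_t}\le0$ for all $t$ contains no ball of radius $\rho$.
\end{fact}
The ellipsoid method could be used instead, at the cost of another factor $d$.

Put $\beta=\delta/(2G'D)$. Apply Fact~\ref{fact:v} with $\rho=\beta\varrho$ and a cube containing $\calC$. Answer a point outside $\calC$ by its difference from its projection onto $\calC$; such a cut removes no point of $\calC$. Answer a point of $\calC$ by calling the oracle. If the oracle returns $0$, stop and put all the weight on that step.

Fix $y\in\calC$. The set $y+\beta(\calC-y)\subseteq\calC$ contains a ball of radius $\rho$. Hence some point $\tilde y$ of this set is removed, necessarily at an oracle step $t$. For that step,
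\[
\ip{a_t}{y_t-y}\le\ip{a_t}{\tilde y-y}\le\beta G'D=\delta/2 .
\]
Thus $\max_{y\in\calC}\min_t\ip{a_t}{y_t-y}\le\delta/2$, where $t$ ranges over oracle steps. By the minimax theorem, some probability vector $\lambda$ has $\max_{y\in\calC}\sum_t\lambda_t\ip{a_t}{y_t-y}\le\delta/2$. Minimizing the left side over $\lambda$ is a convex program. The master solves it to accuracy $\delta/2$ in polynomial time, without communication. \qed

\subsection{Proof of Lemma~\ref{lem:pass}}
We use the definition \eqref{eq:Omega} in the form
\begin{equation}\label{eq:key}
\Delta(x)\|y-x^*\|_M\le\frac{\Omega_M+h(x)+h(y)}{C_0}\qquad\text{for all }x,y\in\calC .
\end{equation}
Put $w=\Omega_M/100$, and recall that $u=x^*-x_0$.

\paragraph{One call to \textsc{Solve}.}
Consider an uninterrupted call $\textsc{Solve}(\xi)$. Each $z_t$ satisfies $\|z_t-x_0\|_{\Sigma^{-1}}\le1$. We claim that
\begin{equation}\label{eq:valid}
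\ip{\hg_t-\xi}{y_t-z_t}\ge0 .
\end{equation}
This is clear if $z_t=y_t$. Otherwise the query at $z_t$ reported agreement and was not flat. By \eqref{eq:tilt}, we then have $\ip{\hg_t}{z_t-x_0}>E\ge\ip{\xi}{z_t-x_0}$. Since $y_t-z_t$ is a non-negative multiple of $z_t-x_0$, the claim follows.

Lemma~\ref{lem:cp} with $y=x^*$, together with \eqref{eq:valid}, gives
\begin{equation}\label{eq:sum}
\sum_t\lambda_t\ip{\hg_t}{z_t-x^*}\le\delta+\ip{\xi}{\bar z-x^*}\le\delta+\|\xi\|_\Sigma-\ip{\xi}{u}.
\end{equation}
Next, $\|z_t-x^*\|_{Q_t}\le\delta+\|u\|_{Q_t}$ by \eqref{eq:always}. Convexity, \eqref{eq:cert} and \eqref{eq:key} now yield
\[
h(z_t)\le\ip{\nabla F(z_t)}{z_t-x^*}
\le\ip{\hg_t}{z_t-x^*}+\delta+\|u\|_{Q_t}+\frac8{C_0}\big(\Omega_M+2h(z_t)\big).
\]
The last term is at most $w+\frac12h(z_t)$. Average with the weights $\lambda_t$ and apply \eqref{eq:sum}. By Jensen's inequality, $h(\bar z)\le\sum_t\lambda_th(z_t)$ and $\sum_t\lambda_t\|u\|_{Q_t}\le\|u\|_{\bar Q}$. We obtain
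\begin{equation}\label{eq:solve}
\tfrac12h(\bar z)+\ip{\xi}{u}\le\|u\|_{\bar Q}+2\delta+\|\xi\|_\Sigma+w .
\end{equation}

\paragraph{The chain of tilts.}
Let $\psi_j=\|u\|_{Q^j}$. Among the $m$ tilts drawn from $Q^j$, at least $m/16$ satisfy $\ip{\xi}{u}\ge8\psi_j$. The average of $\|u\|_{\bar Q}^2$ over all $m$ calls is $\psi_{j+1}^2$. So one of those tilts also has $\|u\|_{\bar Q}\le4\psi_{j+1}$. Apply \eqref{eq:solve} to it, using $h\ge0$ and $\|\xi\|_\Sigma\le16\delta$:
\[
8\psi_j\le4\psi_{j+1}+18\delta+w\qquad(0\le j<J).
\]
By \eqref{eq:always} and the choice of $J$, we have $\psi_J\le8GD/\sqrt\gamma\le2^J\delta$. Therefore
\[
\psi_0\le2^{-J}\psi_J+\frac{18\delta+w}4\le\frac{11}2\delta+\frac w4 .
\]
Finally, \eqref{eq:solve} with $\xi=0$ gives
\[
h(x^+)\le2(\psi_0+2\delta+w)\le15\delta+\tfrac52w\le\frac{E+\Omega_M}4 . \tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:few}}
\paragraph{Updates occur only at points of small loss.}
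Suppose a query at $z$ is flat. By convexity and \eqref{eq:cert},
\[
h(z)-h(x_0)\le\ip{\nabla F(z)}{z-x_0}\le E+\delta+8\Delta(z)\|z-x_0\|_M .
\]
Apply \eqref{eq:key} to the pairs $(z,z)$ and $(z,x_0)$. The last term is then at most
\[
\frac8{C_0}\big(2\Omega_M+3h(z)+h(x_0)\big)\le\frac{24}{C_0}\big(E+h(z)\big).
\]
It follows that $h(z)\le3E$. An expansion uses the point of a flat query. A shrink uses a point within Euclidean distance $E/G$ of either $x_0$ or the point of a flat query. Since $F$ is $G$-Lipschitz on $\calC$, both kinds of points lie in
\[
K=\{y\in\calC:h(y)\le4E\}.
\]

Let $s=\max_{y\in K}\|y-x^*\|_M$. By \eqref{eq:key},
\begin{equation}\label{eq:sDelta}
s\,\Delta(z)\le9E/C_0\qquad\text{for all }z\in K .
\end{equation}
The set $K$ contains $x^*+\frac E{GD}(\calC-x^*)$, and hence a ball of radius $\varrho E/(GD)$. Therefore $s>0$ and
\begin{equation}\label{eq:Ms}
\frac M{s^2}\preceq\Big(\frac{GD}{\varrho E}\Big)^2I .
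\end{equation}

\paragraph{The potential.}
Let $\theta=\gamma/256$, and define
\[
A=\frac8\theta\Big(\frac M{4s^2}+\frac I{D^2}\Big)^{-1},\qquad
\Phi(\Sigma)=\log\frac{\det(A+\Sigma)}{\det A}-\theta\log\frac{\det\Sigma}{\det A}.
\]
If $\zeta_1,\dots,\zeta_d$ are the eigenvalues of $A^{-1}\Sigma$, then
\[
\Phi=\sum_i\big(\log(1+\zeta_i)-\theta\log\zeta_i\big)\ge0 .
\]
Put $X=GD^2/(\varrho\alpha)\ge2$. At the start of the epoch $\Sigma=D^2I$, and \eqref{eq:Ms} gives $\theta/8\le\zeta_i\le X^2$. So initially
\[
\Phi\le d\log(1+X^2)+d\,\theta\log(8/\theta)\le2d\log(2X)\le2d\Lambda .
\]

\paragraph{Expansions.}
Here $\Sigma$ becomes $\Sigma+vv^T$, where $\|v\|_{\Sigma^{-1}}=1$ and $v$ is a difference of two points of $K$. Thus $\|v\|_M\le2s$ and $\|v\|\le D$, which gives $v^TA^{-1}v\le\theta/4$. The update doubles $\det\Sigma$. It multiplies $\det(A+\Sigma)$ by $1+v^T(A+\Sigma)^{-1}v\le1+\theta/4$. So $\Phi$ changes by at most $\theta/4-\theta\log2\le-\theta/4$.

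\paragraph{Shrinks.}
Here $\Sigma$ becomes $\Sigma-W/2$, where $W$ comes from a query at some $z\in K$. We have $A\preceq2^{13}s^2\gamma^{-1}M^{-1}$. By \eqref{eq:sDelta} and $C_0=2^{22}$,
\[
2^{12}\gamma\Delta(z)^2A\preceq2^{25}s^2\Delta(z)^2M^{-1}\preceq\frac{81E^2}{2^{19}}M^{-1}\preceq\delta^2M^{-1}.
\]
Part 2 of Theorem~\ref{thm:rge} therefore applies. By concavity, $\log\det(A+\Sigma)$ falls by at least
\[
\tfrac12\tr((A+\Sigma)^{-1}W)\ge\gamma/128=2\theta .
\]
On the other hand, $\det\Sigma$ is multiplied by at least $1-\frac12\tr(\Sigma^{-1}W)\ge\frac12$. This holds regardless of which directions the adversary placed in $W$. So $\Phi$ changes by at most $-2\theta+\theta\log2\le-\theta$.

Every interruption lowers $\Phi$ by at least $\theta/4$. Their number is thus at most $8d\Lambda/\theta=2^{11}d\Lambda/\gamma<U$. \qed

\section{Convergence Proofs}\label{app:conv}
\subsection{Number of rounds and error probability}
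There are $O(\Lambda)$ epochs, each with $O(d\Lambda/\gamma)$ passes. A pass calls \textsc{Solve} $O(m\Lambda)$ times. Each of these calls \textsc{Cut} $O(d\Lambda)$ times, and each \textsc{Cut} calls \textsc{RGE} $O(\Lambda)$ times. The total number of calls to \textsc{RGE} and batches of tilts is therefore always at most some $N=O(d^2m\Lambda^5/\gamma)$. The number of rounds is at most $nN=O(d^2\Lambda^7/\gamma^3)$, and the work between rounds is polynomial.

Fix $M$ and consider a batch of tilts, conditionally on the history. For one tilt, $Z=\ip{\xi}{u}/16$ is a Rademacher sum with $\E Z^2=\|u\|_{Q^j}^2$ and $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality and symmetry give
\[
\Pr\big[Z\ge\tfrac12\|u\|_{Q^j}\big]\ge\tfrac12\cdot\big(\tfrac34\big)^2\cdot\tfrac13=\tfrac3{32}.
\]
By Hoeffding's inequality, fewer than $m/16$ tilts have this property with probability at most $e^{-m/512}$. Together with Theorem~\ref{thm:rge}, the execution fails to be regular with probability at most
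\[
N\big(e^{-m/512}+e^{-\gamma^2n/128}\big).
\]
Since $\log(N/p)=O(\Lambda+\log m)$, this is at most $p$ when $C_1$ is a large enough absolute constant.

\subsection{Proof of Theorem~\ref{thm:convex}}
Fix $M$ and a regular execution. We claim that
\[
h(x_0)\le\max\{E,\Omega_M\}
\]
whenever the loop condition of Algorithm~\ref{alg:main} is tested. Initially $h(x_0)\le GD=E$. After a completed pass at level $E$, Lemma~\ref{lem:pass} gives $h(x^+)\le(E+\Omega_M)/4\le\max\{E/2,\Omega_M\}$. This proves the claim.

If the loop ends because $E\le\alpha$, then $h(\hx)\le\max\{\alpha,\Omega_M\}$. If the algorithm stops after $U$ interruptions, the claim and Lemma~\ref{lem:few} force $E<\Omega_M$, so $h(\hx)\le\Omega_M$.

Thus $\Pr[h(\hx)\le\max\{\alpha,\Omega_M\}]\ge1-p$ for each $M$. Take a sequence of matrices along which $\Omega_M$ decreases to its infimum. The corresponding events are nested, so their intersection also has probability at least $1-p$. \qed

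\subsection{Proof of Theorem~\ref{thm:main} (strongly convex)}
Take $C=C_0^2/2$. Strong convexity and the optimality of $x^*$ over $\calC$ give $h(y)\ge\frac12\|y-x^*\|_M^2$. This is the first inequality of the theorem. It also gives
\[
C_0\Delta(x)\|y-x^*\|_M-h(y)\le\tfrac12C_0^2\Delta(x)^2=C\nu V_M(x).
\]
By \eqref{eq:V} and the hypothesis $C\nu B_M^2\le1$,
\[
\Omega_M\le\sup_{x\in\calC}\big\{\Gamma_M+(C\nu B_M^2-1)h(x)\big\}=\Gamma_M .
\]
Theorem~\ref{thm:convex} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main} (non-convex)}
The master simulates the $t$-th subproblem by adding $2\ell(x-x^t)$ to every reply at $x$. This changes neither the variances nor the dissimilarity. By the strongly convex part and a union bound, with probability at least $1-p$ we have, for all $t<T$,
\[
F(x^{t+1})\le F(x^{t+1})+\ell\|x^{t+1}-x^t\|^2\le F(x^t)-\calG_\ell(x^t)+\max\{\alpha,\Gamma_M\}.
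\]
Sum over $t$ and use $F(x^T)\ge F(x^*)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsection{Every objective and every metric}
This is the usual indistinguishability argument \cite{KHJ22,AGG23}, applied around a given function in the spirit of \cite{ZCDL16}.

Let $t=\sqrt\eps\,\kappa$, and let $y$ attain $\omega(t)$. Choose $a$ with $\|a\|_{M^{-1}}=t$ and $\ip{a}{y-x^*}=t\|y-x^*\|_M$. In instance $\pm$, the honest workers hold $F$. The corrupt workers hold $F\pm\ip{a}{\cdot}/\eps$ and report $\nabla F$. The objective is $F_\pm=F\pm\ip{a}{\cdot}$, and the mean-square dissimilarity is $\frac{1-\eps}\eps t^2\le\kappa^2$.

The master's view is the same in both instances. Let $h_\pm$ be the excess loss of $F_\pm$. For every $x\in\calC$,
\[
h_+(x)+h_-(x)\ge2F(x)-F_+(x^*)-F_-(y)\ge\ip{a}{y-x^*}-h(y)=\omega(t).
\]
So one of the two events $h_\pm(\hx)\ge\omega(t)/2$ has probability at least $\frac12$.

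For the bound on $\Omega_M$, put $t'=C_0\sqrt\nu\,\kappa$. For all $z\in\calC$ we have $h_\pm(z)\ge h(z)-t\|z-x^*\|_M$, and hence
\[
t'\|z-x^*\|_M-h_\pm(z)\le\omega(t+t').
\]
Add to this the same inequality at a minimizer $x_\pm$ of $F_\pm$. The triangle inequality gives $t'\|z-x_\pm\|_M-h_\pm(z)\le2\omega(t+t')$. Finally, $t\le\sqrt\nu\,\kappa$ and $\omega$ is non-decreasing. \qed

\subsection{Fixed aggregation rules}
We use the simplex configuration familiar from Byzantine vector consensus \cite{VG13}. Split the workers into $d$ equal groups. At the point $x$, group $i$ reports $Mx-e_i$, where $e_i$ is the $i$-th basis vector and $M$ is chosen below. The aggregate is $Mx-a$, for a vector $a$ that depends on neither $x$ nor $M$.

If $|a_j|\ge\frac1{2d}$ for some $j$, set $v=e_j$. Otherwise $\sum_ia_i<\frac12$, and we set $j=1$ and $v=\mathbf 1/\sqrt d$. Let $\bar a=\frac1{d-1}\sum_{i\ne j}e_i$. In both cases,
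\[
|\ip{a-\bar a}{v}|\ge\frac1{2d},\qquad \ip{e_i-\bar a}{v}=0\quad\text{for all }i\ne j .
\]
Take $M=I-(1-\mu)vv^T$. Each group $i\ne j$ is honest and holds $\frac12\|x\|_M^2-\ip{e_i}{x}$. Group $j$ is corrupt and holds $F(x)=\frac12\|x\|_M^2-\ip{\bar a}{x}$, which is then the objective. The deviations $e_i-\bar a$ are orthogonal to $v$ and have norm at most $1$, so $\kappa_M\le1$.

Let $\calC$ be a ball containing $M^{-1}a$ and $M^{-1}\bar a$. The aggregate vanishes only at $M^{-1}a$, where the excess loss is
\[
\tfrac12\|a-\bar a\|_{M^{-1}}^2\ge\frac1{8\mu d^2}=\frac{\eps^2}{8\mu}. \tag*{\qed}
\]

\subsection{Top eigenvalue in place of trace}
We hide a random flat direction, as is standard in oracle lower bounds. Let $a_r=\sqrt d\,(e_r-\mathbf 1/d)$, so that $\sum_ra_r=0$. Split the workers into blocks of four, and corrupt one uniformly random worker in each block, independently. Let $\mathcal H$ be the honest set, let $\bar a$ be the mean of $a_r$ over $\mathcal H$, and put $v=\sqrt3\,\bar a$. Since $\|\bar a\|^2=d/|\mathcal H|-1=\frac13$, the vector $v$ has unit length. With $\mu=1/(8\rho)$, define
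\[
f(x)=\tfrac12\|x\|^2-\tfrac{1-\mu}2\big(|\ip{v}{x}|-\tfrac14\big)_+^2,
\qquad M=I-(1-\mu)vv^T .
\]
Each honest worker $r$ holds $f+\ip{a_r}{\cdot}$. Each corrupt worker holds $F=f+\ip{\bar a}{\cdot}$, which is then the objective and is $M$-strongly convex. Every worker $r$, honest or not, reports $\nabla f(x)+a_r$.

The dissimilarity matrix is the orthogonal projector onto the vectors that are supported on $\mathcal H$ and sum to zero. These are orthogonal to $v$, because $v$ is constant on $\mathcal H$. So the matrix is at most $I-vv^T\preceq M$.

For fixed $x\in\calC$, the quantity $\ip{\bar a}{x}=-\frac4{3d}\sum_{r\notin\mathcal H}\ip{a_r}{x}$ has mean zero. It is a sum of independent terms, one per block, whose squared ranges add up to at most $32\rho^2/(9d)$. By Hoeffding's inequality,
\[
\Pr\big[|\ip{v}{x}|>\tfrac14\big]\le2\exp\Big(-\frac{3d}{256\rho^2}\Big)\le\frac1{2(T+1)}.
\]
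When $|\ip{v}{x}|\le\frac14$, the replies are $x+a_r$, which do not depend on $\mathcal H$. Run the algorithm against these replies. With probability at least $\frac12$, its $T$ queries and its output all satisfy $|\ip{v}{x}|\le\frac14$. On that event the real execution is identical, and $F(\hx)\ge-\frac1{4\sqrt3}\ge-\frac16$. However,
\[
F(-\rho v)\le\frac\rho4+\frac{\mu\rho^2}2-\frac\rho{\sqrt3}\le-\frac\rho4 .
\]
The excess loss is thus at least $\frac\rho4-\frac16\ge\frac\rho{12}$. By averaging, for some fixed $\mathcal H$ this happens with probability at least $\frac12$. \qed

\end{document}
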